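\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\conv}{\operatorname{conv}}

\title{The Byline as Currency:\\ How Should Credit Depend on Author Order?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scientific community decides what each position on a byline is worth. Its researchers then decide whom to work with, how to order their names, and whether to take turns being first. Which division of credit loses the least research? We answer a worst-case form of this question of Ackerman and Br\^anzei, in an extension of their academic game with teams of up to $k$ authors, arbitrary skills and rewards, and divisible budgets.

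Suppose that teams choose their own bylines and can commit to rotating them over at most $r$ papers. We show that stable outcomes exist under every scheme, and that the worst-case price of stability of a scheme equals the worst factor by which it forces an author to be under-credited. For all $k$ and all finite $r$, the least possible price lies between $(\ln k)/\gamma_r$ and $(\ln k)/\gamma_r+4$. Here $\gamma_1=1$, $\gamma_2=2$, $\gamma_3\approx2.746$, and in general $\gamma_r\sim\ln r$ is the constant known from merging $r$ p-values by their harmonic mean. Without rotations, the optimum is exactly $1+\frac12+\cdots+\frac1k$ and is attained by harmonic credit. Alphabetical ordering has price $k$, and no scheme does better when bylines are prescribed exogenously. If all agents hold equal amounts of a single resource, the same values hold for the price of anarchy.
\end{abstract}

\section{Introduction}

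Collaborators in most markets settle their differences with money. A partner with a better outside option receives a larger payment, and a worthwhile project goes ahead. Researchers are paid in credit, and they cannot divide it as they please. They can only order their names, after which the community attaches its customary value to each position. The community thus chooses the denominations of the currency in which its members trade. When the denominations are poorly chosen, a valuable project can fail because no byline satisfies everyone needed for it.

Ackerman and Br\^anzei~\cite{AB} introduced the \emph{academic game} to study such conventions for papers with one or two authors. Through a two-agent example, they observed that co-authors can escape the limits of a fixed convention by \emph{rotation}, that is, by alternating first authorship across several papers. They listed larger teams, heterogeneous skills, other reward functions, and divisible budgets as directions for further work. Their closing question asks which credit allocation scheme is optimal for a community.

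We take up this question with all four extensions at once. A community is described by two numbers: the largest team size $k$, and the number $r$ of papers over which co-authors trust each other to honor a rotation. We judge a scheme by the fraction of the best possible research output that it can sustain, in the worst case over the skills of the researchers and the rewards of the projects. How steep should the scheme be? How much does rotation help when teams are large? When is alphabetical ordering the right choice?

\subsection{Our Contributions}

Budgets are divisible and teams choose their own bylines, unless we say otherwise. The \emph{price} of a scheme is its worst-case price of stability: the largest ratio between the optimal total reward and the total reward of the best stable outcome.

Our main result (Theorem~\ref{thm:main}) determines the least price $\rho^*(k,r)$ up to an additive constant, simultaneously for all $k$ and all finite $r$:
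\[
\frac{\ln k}{\gamma_r}\;\le\;\rho^*(k,r)\;\le\;\frac{\ln k}{\gamma_r}+4,
\qquad\text{where}\qquad
\gamma_r=\inf_{\lambda>1}\frac{(\lambda+r-1)\ln\lambda}{\lambda-1}.
\]
The upper bound comes from an explicit scheme. For large teams, rotating over two papers halves the price. Further trust has sharply diminishing returns, since $\gamma_3\approx2.75$, $\gamma_{10}\approx4.56$, and $\gamma_{100}\approx7.46$. A bounded price is possible exactly when $r$ is at least a fixed positive power of $k$. Moreover, for fixed $r$ and large $k$, every optimal scheme is approximately harmonic (Corollary~\ref{cor:shape}).

The result rests on an exact link between two issues that~\cite{AB} treats separately, research quality and free riding. Stable outcomes always exist (Theorem~\ref{thm:exist}), and the price of any scheme equals the worst factor by which some author's credit must fall short of her contribution (Theorem~\ref{thm:price}). So the most efficient scheme is also the fairest. If every agent holds one unit of a single resource, the guarantee applies to every stable outcome.

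Several cases can be solved exactly (Table~\ref{tab}). They show that the choice between alphabetical and contribution-based ordering depends on who sets the order. If each project comes with a prescribed byline, then alphabetical ordering is optimal, at price $k$. If the authors negotiate the byline, then harmonic credit lowers the price to $H_k=\sum_{j\le k}1/j$, even without rotations. That guarantee is met by an outcome that lists authors by contribution, provided that contribution is measured by opportunity cost (Corollary~\ref{cor:order}).

For discrete budgets and finite $r$, existence and the efficiency guarantee survive after changing each budget by fewer than $kr$ coins (Theorem~\ref{thm:discrete}).

\begin{table}[t]
\centering
\begin{tabular}{||l|c|l||}
\hline\hline
Setting & Least price & Scheme \\ \hline
Prescribed bylines, any $r$ & $k$ & alphabetical \\ \hline
$r=1$ & $H_k$ & harmonic \\ \hline
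$2\le r<\infty$ & $(\ln k)/\gamma_r$, plus at most $4$ & staircase (Section~\ref{sec:rot}) \\ \hline
$r=\infty$ & $1$ & all credit to the first author \\ \hline
$k=2$, $r<\infty$ & $(r+2)/(r+1)$ & first author gets $(r+1)/(r+2)$ \\ \hline\hline
\end{tabular}
\caption{The least worst-case price of stability with divisible budgets. Teams choose their bylines in every row but the first. Alphabetical ordering has price $k$ in every row.}
\label{tab}
\end{table}

\subsection{Related Work}

The closest efficiency result is due to Bachrach, Syrgkanis, and Vojnovi\'c~\cite{BSV}. In a noncooperative game with $n$ players and submodular project values, they show that ranking authors by marginal contribution and paying harmonic shares gives a price of anarchy of at most $H_n+1$. Their argument uses the fact that the $j$th largest entry of a probability vector is at most $1/j$, and so does our upper bound for $r=1$. We study coalitional stability with arbitrary rewards, including the convex rewards of~\cite{AB}. We also allow rotations and prove matching lower bounds for all schemes.

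Harmonic credit was proposed by Hodge and Greenberg~\cite{HG}, and Hagen~\cite{Hagen} finds that it fits empirical data on co-author credit closely. Engers et al.~\cite{Engers} and Ray and Robson~\cite{RR} analyze name order for two authors. Kleinberg and Oren~\cite{KO} design the rewards of projects rather than their division. Pycia~\cite{Pycia} characterizes the sharing rules that guarantee stable partitions, and Chau and Elbassioni~\cite{CE} bound the inefficiency of several cost-sharing rules.

Reactions to deviations in games with overlapping coalitions are studied by Zick, Markakis, and Elkind~\cite{ZME}. Stable outcomes are known to exist in several divisible settings, including fractional hypergraph matchings~\cite{AF} and weighted networks~\cite{BM,CFL}. Theorem~\ref{thm:exist} is a result of this kind, proved by a standard fixed-point method. What we need from it is a system of supporting prices, similar to the aspirations of Bennett~\cite{Bennett}. Restoring integrality by small changes to budgets follows Nguyen and Vohra~\cite{NV} and Cs\'aji~\cite{Csaji}.

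The constant $\gamma_r$ appears in the work of Vovk and Wang~\cite{VW}, as the least multiplier that turns the harmonic mean of $r$ arbitrarily dependent p-values into a p-value. Our upper bound uses the extremal coupling behind their result, which comes from the theory of complete mixability~\cite{WW,WPY}. We combine it with the rounding theorem of Karp et al.~\cite{Karp} and with a grouping of positions in the spirit of bin packing~\cite{KK}. Lemma~\ref{lem:window} is a discrete relative of the risk aggregation bounds in~\cite{WPY}.

\section{Model}

Let $N$ be a finite set of agents. Agent $i$ has a finite set $C_i$ of \emph{coin types}, which represent her skills or kinds of effort. She holds an amount $b_c>0$ of each $c\in C_i$. The sets $C_i$ are disjoint, and $C$ is their union.

There is a finite set of \emph{projects}. A project $P$ specifies:
\begin{itemize}
\item a nonempty team $T(P)\subseteq N$ of at most $k$ agents;
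\item a coin type $c_i(P)\in C_i$ for each member $i$;
\item an arbitrary reward $v(P)\ge0$.
\end{itemize}
One unit of $P$ consumes one unit of each of its coin types and yields $v(P)$. Until Section~\ref{sec:discrete}, a project may be carried out in any nonnegative amount. The game of~\cite{AB} has $k=2$ and integer amounts. Its coins have weights, and the reward of a project is a fixed power of the total weight invested.

A game has \emph{unit budgets} if each agent has one coin type, her time, in amount $1$. Skills can still differ arbitrarily in such a game, because rewards depend on the team.

\subsection{Credit Schemes and Rotations}

A \emph{contribution vector} is a nonincreasing probability vector. A \emph{scheme} $\phi=(\phi^1,\ldots,\phi^k)$ has a contribution vector $\phi^m$ with $m$ entries for each team size $m$. The $j$th author of an $m$-author paper receives the fraction $\phi^m_j$ of its reward. Positions are numbered by prestige, so conventions that honor the last author are included. \emph{Alphabetical ordering} is the scheme $\phi^m_j=1/m$, and \emph{harmonic credit} is the scheme $\phi^m_j=1/(jH_m)$.

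A \emph{paper} is a project together with a \emph{byline}, which is an ordering of its team. Fix a horizon $r\in\{1,2,\ldots\}\cup\{\infty\}$.

\begin{definition}
For finite $r$, a \emph{rotation} of team $T$ is the uniform distribution on a nonempty list of at most $r$ papers whose team is $T$. The list may repeat papers and may mix projects. For $r=\infty$, every distribution on the papers of $T$ is a rotation.
\end{definition}

Let $Z_T$ be the set of rotations of $T$. For $z\in Z_T$, let $g_i(z)$ be the average credit that agent $i$ receives per paper, and let $z_c$ be the fraction of the papers that use coin type $c$. Both quantities are linear in $z$.

\subsection{Coalition Structures}

\begin{definition}
A \emph{coalition structure} $x$ assigns positive amounts $x_z$ to finitely many rotations, so that $\sum_z x_zz_c\le b_c$ for every $c\in C$. The utility of agent $i$ is $u_i(x)=\sum_zx_zg_i(z)$. The \emph{research output} is the total reward $W(x)=\sum_iu_i(x)$.
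\end{definition}

We write $\OPT$ for the largest possible output. It does not depend on $\phi$ or $r$.

\begin{definition}
In a \emph{deviation}, a nonempty set $T$ of at most $k$ agents may do any of the following, subject to the budgets:
\begin{itemize}
\item reduce or cancel any rotations that involve a member of $T$;
\item add any amount of one rotation of team $T$;
\item add any amounts of single-author projects of members of $T$.
\end{itemize}
A coalition structure is \emph{stable} if no deviation strictly increases the utility of every deviator.
\end{definition}

A rotation can only be reduced as a whole. An author cannot keep the papers on which she is first and abandon the others, because her co-authors would withdraw from the rotation. The horizon $r$ limits how many papers this threat can tie together. When $r=\infty$, all the joint work of a team can be one rotation, which for $k=2$ corresponds to the \emph{sensitive reactions} used in~\cite{AB}.

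\begin{example}
Two agents with unit budgets have a joint project of reward $12$.

Suppose that their single-author projects have rewards $8$ and $1$. Under alphabetical ordering the first agent refuses to collaborate, since $6<8$. Under the vector $(\frac34,\frac14)$ they can receive $9$ and $3$, and both gain.

Suppose instead that both single-author projects have reward $5$. Now the vector $(\frac34,\frac14)$ prevents collaboration when $r=1$, since the second author gets only $3$. When $r=2$, the agents can alternate and receive $6$ each.
\end{example}

\section{Divisible Budgets}

We first show that stable coalition structures exist. We then express the price of an arbitrary scheme in terms of free riding.

\subsection{Stability}

Given a price $p_c\ge0$ for each coin type, the \emph{surplus} of agent $i$ in a rotation $z$ is
\[
s_i(z)=g_i(z)-\sum_{c\in C_i}p_cz_c .
\]
No one pays these prices. They measure the opportunity cost of a coin to its owner.

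\begin{definition}
Prices $p$ \emph{support} a coalition structure $x$ if:
\begin{enumerate}
\item[(a)] every rotation used in $x$ gives each member of its team a nonnegative surplus;
\item[(b)] no rotation gives each member of its team a positive surplus;
\item[(c)] every coin type with a positive price is fully used.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:support}
If $p$ supports $x$, then $x$ is stable and $W(x)\ge\sum_cp_cb_c$.
\end{lemma}

\begin{proof}
Every coalition structure $x'$ respects the budgets, so
\begin{equation}\label{eq:account}
u_i(x')\le\sum_{c\in C_i}p_cb_c+\sum_zx'_zs_i(z)\qquad\text{for all } i\in N.
\end{equation}
By (c), equality holds for $x'=x$. Summing these equalities and using (a) gives the bound on $W(x)$.

Now let $x'$ result from a deviation. By (b), some deviator $i$ has nonpositive surplus in the added rotation; if none is added, let $i$ be any deviator. Her added single-author projects also have nonpositive surplus by (b). The rotations that were reduced have nonnegative surplus by (a). So the last sum in~\eqref{eq:account} does not increase, and $u_i(x')\le u_i(x)$.
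\end{proof}

\begin{theorem}\label{thm:exist}
For every scheme and every horizon, every game with divisible budgets has a coalition structure that is supported by prices, and hence stable.
\end{theorem}

\begin{proof}
Let $\mathcal T$ be the set of teams that have a project, and let $V$ be the largest reward. Fix $M>\sum_cb_c$ and $B>|\mathcal T|MV/\min_cb_c$. For $T\in\mathcal T$, let $Z_T^0=Z_T\cup\{0\}$, where the zero vector stands for doing nothing. This set is compact.

Consider points $((\bar z^T)_T,p)$ of the compact convex set $\prod_T\conv Z_T^0\times[0,B]^C$, and write $d_c=M\sum_T\bar z^T_c$ for the demand for $c$. Define a correspondence as follows.
\begin{itemize}
\item The new $\bar z^T$ is any convex combination of maximizers of $\min_{i\in T}s_i(z)$ over $z\in Z_T^0$, at the prices $p$.
\item The new $p$ is any maximizer of $\sum_cp_c(d_c-b_c)$ over $[0,B]^C$.
\end{itemize}
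The values are nonempty and convex. The graph is closed, by continuity of the objectives and Carath\'eodory's theorem. Kakutani's theorem therefore gives a fixed point. At this point, write each $M\bar z^T$ as a finite sum $\sum_zx_zz$ over maximizers $z\in Z_T^0$, with positive coefficients that sum to $M$. Let $x$ consist of the terms with $z\ne0$.

The zero vector gives everyone surplus $0$, so every maximizer satisfies (a). Suppose that $d_c>b_c$ for some $c\in C_i$. Then $p_c=B$, and (a) yields
\[
Bb_c<p_cd_c\le\sum_zx_zg_i(z)\le|\mathcal T|MV,
\]
contrary to the choice of $B$. Thus $x$ respects the budgets. If $d_c<b_c$ then $p_c=0$, which is (c).

Finally, each unit of a rotation consumes at least one unit of coins, so the total amount of all rotations is at most $\sum_cb_c<M$. Hence the zero vector has a positive coefficient for every team. It is therefore a maximizer, which is (b).
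\end{proof}

Without rotations, the supporting prices also explain the order of names.

\begin{corollary}\label{cor:order}
For $r=1$, there is a supported coalition structure in which every paper lists its authors in nonincreasing order of the prices of the coins they invest.
\end{corollary}

\begin{proof}
Take a supported structure and a paper used in it, with project $P$ and $m$ authors. By (a), the $j$th largest price among its coins is at most $\phi^m_jv(P)$. Sorting the byline by price therefore preserves (a), and it does not affect (b) or (c).
\end{proof}

\subsection{Free Riding and Research Quality}

Suppose that $m$ authors repeatedly carry out the same project, and that author $i$ deserves a fraction $q_i$ of the credit. How close can a rotation bring them to these shares?

For a contribution vector $\psi$, let $Y_r(\psi)$ be the set of averages of lists of at most $r$ rearrangements of $\psi$. For $r=\infty$, it is the convex hull of the rearrangements. These are the shares that a rotation on one project can deliver.

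\begin{definition}
The \emph{free riding ratio} $\rho_r(\psi)$ is the least $\rho$ such that, for every probability vector $q$, some $y\in Y_r(\psi)$ has $y_i\ge q_i/\rho$ for all $i$. It is $\infty$ if there is no such $\rho$. For a scheme, $\rho_r(\phi)=\max_{m\le k}\rho_r(\phi^m)$.
\end{definition}

The least value is attained because $Y_r(\psi)$ is compact. This measure of fairness within one team determines the efficiency of the whole community.

\begin{theorem}\label{thm:price}
Fix a scheme $\phi$ and a horizon $r$, and let $\rho=\rho_r(\phi)$. With divisible budgets:
\begin{enumerate}
\item Every supported coalition structure has $W\ge\OPT/\rho$. In particular, every game has a stable structure with this output.
\item In a game with unit budgets, every stable structure has $W\ge\OPT/\rho$.
\item For every $0<\rho'<\rho$, there is a game with unit budgets in which $\OPT\ge1$ and every stable structure has $W\le1/\rho'$.
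\end{enumerate}
Thus $\rho_r(\phi)$ is the worst-case price of stability over all games, and the worst-case price of anarchy over games with unit budgets.
\end{theorem}

\begin{proof}
For the first two parts we may assume $\rho<\infty$. We use the following observation.
\begin{quote}
$(*)$ If numbers $\pi_i\ge0$ satisfy $\rho\sum_{i\in T(P)}\pi_i<v(P)$, then some rotation $z$ on the project $P$ has $g_i(z)>\pi_i$ for every $i\in T(P)$.
\end{quote}
Indeed, there is a probability vector $q$ with $q_i>\rho\pi_i/v(P)$ for all $i$, and a rotation delivers shares $y\ge q/\rho$.

\emph{Part 1.} Let $p$ support $x$. By (b) and $(*)$, every project satisfies $v(P)\le\rho\sum_{i\in T(P)}p_{c_i(P)}$. Sum this over the projects of an optimal structure, weighted by their amounts. With Lemma~\ref{lem:support}, this gives $\OPT\le\rho\sum_cp_cb_c\le\rho W(x)$.

\emph{Part 2.} Let $x$ be stable. Any team can cancel all the rotations of its members and carry out one unit of a new rotation. By $(*)$, every project must therefore satisfy $v(P)\le\rho\sum_{i\in T(P)}u_i(x)$. Summing as before gives $\OPT\le\rho W(x)$.

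\emph{Part 3.} Since $\rho'<\rho$, there are $m\le k$ and a probability vector $q$ such that every $y\in Y_r(\phi^m)$ has $y_i<q_i/\rho'$ for some $i$. Take $m$ agents with unit budgets. They have one joint project of reward $1$, and agent $i$ has a single-author project of reward $q_i/\rho'$. Every rotation on the joint project has a member who gains by canceling it and working alone. A stable structure therefore does not use the joint project, and its output is at most $\sum_iq_i/\rho'=1/\rho'$.
\end{proof}

Alphabetical ordering can only deliver equal shares, so its price is $k$ for every $r$.

\subsection{Prescribed Bylines}

Some communities require the byline to follow an external yardstick, such as hours worked. We model this by attaching one byline to each project, as part of the game, and allowing no other.

\begin{theorem}\label{thm:prescribed}
With prescribed bylines and any horizon, Theorem~\ref{thm:exist} remains true, and Theorem~\ref{thm:price} holds with $\rho=\max_{m\le k}1/\phi^m_m$. Hence every scheme has price at least $k$, and alphabetical ordering is optimal.
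\end{theorem}

\begin{proof}
The proofs of Lemma~\ref{lem:support} and Theorem~\ref{thm:exist} do not depend on which papers are allowed. Every author of $P$ receives at least $v(P)/\rho$, so $(*)$ holds, and Parts 1 and 2 follow.

For Part 3, choose $m$ with $\phi^m_m<1/\rho'$. Take $m$ agents with unit budgets and a joint project of reward $1$. The only other project is a single-author project of reward $1/\rho'$ for the agent who is listed last. She refuses the joint project, so every stable structure has output at most $1/\rho'$. Finally, $\phi^k_k\le1/k$ for every scheme, and alphabetical ordering has $\rho=k$.
\end{proof}

The obstacle here is a busy specialist whose part in a project is small but essential. The team can attract her only if it is free to move her up the byline.

\section{Optimal Schemes}

We return to teams that choose their bylines. Let $\rho^*(k,r)=\inf_\phi\rho_r(\phi)$. By Theorem~\ref{thm:price}, this is the least price that a scheme can achieve.

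\subsection{Exact Solutions}

We begin with three cases in which the free riding ratio has a closed form.

\begin{theorem}\label{thm:exact}
Let $\psi$ be a contribution vector with $m$ entries.
\begin{enumerate}
\item $\rho_1(\psi)=\max_j1/(j\psi_j)$. Hence $\rho^*(k,1)=H_k$. Harmonic credit is optimal, and every optimal scheme is harmonic on papers with $k$ authors.
\item $\rho_\infty(\psi)=1/\psi_1$. Hence $\rho^*(k,\infty)=1$.
\item If $m=2$ and $r<\infty$, then $1/\rho_r(\psi)=\min\{\psi_1,\,1-(2\psi_1-1)/r\}$. Hence $\rho^*(2,r)=\frac{r+2}{r+1}$, attained only when the first author receives $\frac{r+1}{r+2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Let $q$ be uniform on $j$ authors. One of them is in position $j$ or later, so $\rho_1(\psi)\ge1/(j\psi_j)$. Conversely, the $j$th largest entry of any probability vector is at most $1/j$, so sorting the authors by $q$ achieves the stated ratio. If the ratio is finite, summing $\rho_1(\psi)\psi_j\ge1/j$ over $j$ gives $\rho_1(\psi)\ge H_m$. Equality holds exactly when $\psi_j=1/(jH_m)$ for all $j$.

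\emph{Part 2.} A vector $q$ concentrated on one author shows that $\rho_r(\psi)\ge1/\psi_1$ for every $r$. When $r=\infty$, author $i$ can be first on a fraction $q_i$ of the papers, which gives her at least $q_i\psi_1$.

\emph{Part 3.} The possible shares of agent $1$ are $1-\psi_1+t(2\psi_1-1)$, where $t\in[0,1]$ is a fraction with denominator at most $r$. These points cut $[0,1]$ into pieces, the longest of which has length $\max\{1-\psi_1,(2\psi_1-1)/r\}$. The condition $y\ge q/\rho$ says that $y_1\in[q_1/\rho,\,1-q_2/\rho]$. As $q$ varies, this interval ranges over all closed subintervals of $[0,1]$ of length $1-1/\rho$. So $1-1/\rho_r(\psi)$ is the length of the longest piece. It is smallest when $1-\psi_1=(2\psi_1-1)/r$.
\end{proof}

\subsection{Rotations}\label{sec:rot}

We now consider arbitrary $k$ and finite $r$. Let $\tau_\ell=\ell(\ell+1)/2$. For $\ell\ge0$, \emph{block} $\ell$ consists of the $\ell+2$ positions $j$ with $\tau_{\ell+1}\le j<\tau_{\ell+2}$. Give position $j$ the weight
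\[
a_j=\begin{cases}1&\text{if $j$ is in block $0$,}\\[2pt] \dfrac{1}{\gamma_r\tau_\ell}&\text{if $j$ is in block $\ell\ge1$.}\end{cases}
\]
The \emph{staircase scheme} is $\phi^m_j=a_j/(a_1+\cdots+a_m)$. Since $a_j\sim1/(\gamma_rj)$, it has a harmonic tail, and it gives the leading positions a premium that grows with $r$.

\begin{theorem}\label{thm:main}
For all integers $k,r\ge1$,
\[
\frac{\ln k}{\gamma_r}\le\rho^*(k,r)\le\frac{\ln k}{\gamma_r}+4 .
\]
The upper bound is met by harmonic credit when $r=1$, and by the staircase scheme when $r\ge2$.
\end{theorem}

The proof is in the appendix. For the lower bound, consider a team in which $m$ authors deserve equal shares and the others deserve nothing. The earliest positions can reach only a few of these $m$ authors in $r$ papers. This forces a fixed amount of weight into a window of later positions, whose location is proportional to $m$. Values of $m$ on different scales give disjoint windows, and the scheme has to pay for all of them.

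For the upper bound, we show that unequal teams are essentially no harder. Each author requests $r$ random positions, correlated so that together they always cover her share. The expected demand is spread evenly over the positions, and it can be rounded at the cost of one extra position per block.

The lower bound also determines the shape of every good scheme.

\begin{corollary}\label{cor:shape}
Let $k\ge2$ and $r<\infty$. If $\rho_r(\phi)\le(\ln k)/\gamma_r+4$, then for every $J\in\{1,\ldots,k\}$,
\[
\Bigl|\,\sum_{j\le J}\phi^k_j-\frac{\ln J}{\ln k}\,\Bigr|\le\frac{5\gamma_r}{\ln k}.
\]
\end{corollary}

\begin{proof}
Let $\rho=\rho_r(\phi^k)$. Lemma~\ref{lem:lower} in the appendix gives
\[
\frac{\ln J}{\gamma_r}\le\rho\sum_{j\le J}\phi^k_j\le\rho-\frac{\ln(k/J)}{\gamma_r}+1\le\frac{\ln J}{\gamma_r}+5 .
\]
Divide by $\rho$, which lies between $(\ln k)/\gamma_r$ and $(\ln k)/\gamma_r+4$.
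\end{proof}

For example, if $r$ is fixed and $k$ is large, then the first $\sqrt k$ authors must receive about half of the credit, as they do under harmonic credit.

\section{Discrete Budgets}\label{sec:discrete}

Suppose now that budgets are integers and coins cannot be split. For finite $r$, call a coalition structure \emph{integral} if each of its rotations is a list of at most $r$ papers carried out a whole number of times. The guarantee of Theorem~\ref{thm:price} survives a change of budgets whose size depends only on $k$ and $r$.

\begin{theorem}\label{thm:discrete}
Consider a game with integer budgets $b$, a scheme $\phi$, and a finite horizon $r$. There are integer budgets $b'\ge0$, with $|b'_c-b_c|<kr$ for all $c$, such that the game with budgets $b'$ has a stable integral structure whose output is at least a fraction $1/\rho_r(\phi)$ of that game's optimum.
\end{theorem}

\begin{proof}
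Let $p$ support $x$. For each rotation $z$ of $x$, fix a list of $n_z\le r$ papers that defines it. The list is carried out $x_z/n_z$ times, and each time it uses $A_{cz}=n_zz_c$ coins of type $c$. The matrix $A$ has nonnegative integer entries and column sums at most $kr$.

Apply Lemma~\ref{lem:round} of the appendix to the matrix formed by stacking $A/(kr)$ and $-A/(kr)$. This rounds the numbers $x_z/n_z$ to nonnegative integers, and changes the use of each coin type by less than $kr$. Let $d'_c$ be the new use of $c$. Put $b'_c=d'_c$ if $p_c>0$, and $b'_c=\max\{b_c,d'_c\}$ otherwise. By (c) and feasibility of $x$, we have $|b'_c-b_c|<kr$.

The prices $p$ support the rounded structure for the budgets $b'$. Lemma~\ref{lem:support} and Part 1 of Theorem~\ref{thm:price} finish the proof, since neither needs the budgets to be positive.
\end{proof}

In the two-author game of~\cite{AB}, with the stability notion used there, we obtain an approximate statement that leaves the budgets unchanged.

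\begin{corollary}
Fix a game of~\cite{AB} in which the first author receives the share $\phi^2_1$ and authors may choose their order. Replace each coin by $L$ copies. There is a constant $K$, independent of $L$, and a coalition structure with whole papers, such that:
\begin{itemize}
\item the output is at least $\phi^2_1\cdot\OPT-K$;
\item under sensitive reactions, no deviation by one or two agents gives every deviator a gain of more than $K$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $p$ support $x$ in the original game, with divisible budgets and $r=\infty$. Multiply all amounts by $L$, round down the number of copies of each paper, and use the leftover coins alone. Single-author rewards are positive, so all prices are positive by (b), and $x$ uses every coin. Hence the number of copies of each paper changes by $O(1)$, as do all utilities and surpluses. The bound on the output follows from Theorems~\ref{thm:price} and~\ref{thm:exact}.

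After a deviation with sensitive reactions, the joint work of a deviator with each outsider is either intact or gone. By (a), her total surplus from that work was nonnegative before rounding. By (b), single-author papers have nonpositive surplus, and the papers written by two deviators together have nonpositive total surplus for one of them. So~\eqref{eq:account} bounds the new utility of some deviator $i$ by $Lu_i(x)+O(1)$. Her utility before the deviation is at least $Lu_i(x)-O(1)$.
\end{proof}

Some relaxation is necessary, and here alphabetical ordering has a real advantage. The next statement extends the two-author counterexample of~\cite{AB}, in the spirit of~\cite{Pycia}.

\begin{theorem}
Let $r=1$, and require all structures and deviations to be integral. A scheme with positive entries guarantees a stable structure in every game with unit budgets if and only if it is alphabetical.
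\end{theorem}

\begin{proof}
For alphabetical ordering we use the greedy argument of~\cite{FS,AB}. Repeatedly choose, among the projects whose members are all still free, one with the largest reward per author. Consider any project, and the first of its members to be assigned. She already receives at least her share of that project, so the structure is stable.

Otherwise, some $\psi=\phi^m$ has $\psi_j>\psi_{j+1}$. Choose $\varepsilon>0$ with $(1-\varepsilon)\psi_j>\psi_{j+1}$. Take three \emph{principals}. Each pair of them has a project of reward $1$, whose team also contains $m-2$ assistants of its own, labeled by the positions $\ell\notin\{j,j+1\}$. Assistant $\ell$ has a single-author project of reward $(1-\varepsilon)\psi_\ell$.

At most one joint project can be carried out. If none is, then any of the three teams can deviate, with the principals in positions $j,j+1$ and each assistant in her labeled position. If one is, then stability requires its assistants $\ell<j$ to occupy $j-1$ of the first $j$ positions. So one of its principals receives at most $\psi_{j+1}$. She can deviate with the idle principal and their assistants, taking position $j$ herself.
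\end{proof}

\section{Discussion}

We determined, up to an additive constant, how much research must be lost in the worst case when credit depends only on position in the byline. The best convention depends on what authors are free to do. Equal credit is best when the order is prescribed. Harmonic credit is best when the order is negotiated one paper at a time. As co-authors trust each other over more papers, the leading positions should carry more credit, since rotation can then produce the intermediate shares.

The results have limits. Our lower bounds use heterogeneous skills, so a community with a known reward function, such as the power function of~\cite{AB}, may do better. We assume that authors deliver the coins they promise, and that one team deviates at a time. Like~\cite{AB}, we treat the scheme as a fixed convention. Readers who know that bylines are negotiated might come to value them differently, and it would be interesting to know which schemes survive such inference.

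Several mathematical questions remain. We do not know the exact value of $\rho^*(k,r)$ for general $k$ and $2\le r<\infty$, the price of anarchy beyond unit budgets, or the complexity of finding supporting prices. Equal-contribution footnotes give teams a choice among several contribution vectors. How many such conventions does a community need to keep its price close to $1$?

\begin{thebibliography}{99}\small

\bibitem{AB} M. Ackerman and S. Br\^anzei. The authorship dilemma: alphabetical or contribution? \emph{Autonomous Agents and Multi-Agent Systems} 31, 2017. arXiv:1208.3391.

\bibitem{AF} R. Aharoni and T. Fleiner. On a lemma of Scarf. \emph{Journal of Combinatorial Theory, Series B} 87, 2003.

\bibitem{BSV} Y. Bachrach, V. Syrgkanis, and M. Vojnovi\'c. Incentives and efficiency in uncertain collaborative environments. \emph{WINE}, 2013. arXiv:1308.0990.

\bibitem{Bennett} E. Bennett. The aspiration approach to predicting coalition formation and payoff distribution in sidepayment games. \emph{International Journal of Game Theory} 12, 1983.

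\bibitem{BM} P. Bich and L. Morhaim. On the existence of pairwise stable weighted networks. \emph{Mathematics of Operations Research} 45, 2020.

\bibitem{CFL} R. Castera, J. Fixary, and R. Laraki. A unified framework for weighted hypergraphic networks and fractional matching. arXiv:2602.18779, 2026.

\bibitem{CE} C.-K. Chau and K. Elbassioni. Quantifying inefficiency of fair cost-sharing mechanisms for sharing economy. arXiv:1511.05270, 2015.

\bibitem{Csaji} G. Cs\'aji. Near-feasible solutions to complex stable matching problems. arXiv:2502.02503, 2025.

\bibitem{Engers} M. Engers, J. Gans, S. Grant, and S. King. First-author conditions. \emph{Journal of Political Economy} 107, 1999.

\bibitem{FS} J. Farrell and S. Scotchmer. Partnerships. \emph{Quarterly Journal of Economics} 103, 1988.

\bibitem{Hagen} N. T. Hagen. Harmonic coauthor credit: a parsimonious quantification of the byline hierarchy. \emph{Journal of Informetrics} 7, 2013.

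\bibitem{HG} S. E. Hodge and D. A. Greenberg. Publication credit. \emph{Science} 213, 1981.

\bibitem{KK} N. Karmarkar and R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. \emph{FOCS}, 1982.

\bibitem{Karp} R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani, and V. V. Vazirani. Global wire routing in two-dimensional arrays. \emph{Algorithmica} 2, 1987.

\bibitem{KO} J. Kleinberg and S. Oren. Mechanisms for (mis)allocating scientific credit. \emph{STOC}, 2011.

\bibitem{NV} T. Nguyen and R. Vohra. Near-feasible stable matchings with couples. \emph{American Economic Review} 108, 2018.

\bibitem{Pycia} M. Pycia. Stability and preference alignment in matching and coalition formation. \emph{Econometrica} 80, 2012.

\bibitem{RR} D. Ray and A. Robson. Certified random: a new order for coauthorship. \emph{American Economic Review} 108, 2018.

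\bibitem{VW} V. Vovk and R. Wang. Combining p-values via averaging. \emph{Biometrika} 107, 2020. arXiv:1212.4966.

\bibitem{WW} B. Wang and R. Wang. The complete mixability and convex minimization problems with monotone marginal densities. \emph{Journal of Multivariate Analysis} 102, 2011.

\bibitem{WPY} R. Wang, L. Peng, and J. Yang. Bounds for the sum of dependent risks and worst Value-at-Risk with monotone marginal densities. \emph{Finance and Stochastics} 17, 2013.

\bibitem{ZME} Y. Zick, E. Markakis, and E. Elkind. Arbitration and stability in cooperative games with overlapping coalitions. \emph{Journal of Artificial Intelligence Research} 50, 2014.

\end{thebibliography}

\newpage
\section{Appendix}

\noindent\textbf{Theorem~\ref{thm:main}} (restated).
\emph{For all integers $k,r\ge1$, we have $(\ln k)/\gamma_r\le\rho^*(k,r)\le(\ln k)/\gamma_r+4$. The upper bound is met by harmonic credit when $r=1$, and by the staircase scheme when $r\ge2$.}

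\begin{proof}
The lower bound is Lemma~\ref{lem:lower} with $J=k$. For $r=1$, the upper bound follows from Theorem~\ref{thm:exact} and $H_k\le\ln k+1$. For $r\ge2$, it follows from Lemma~\ref{lem:upper}, since $\gamma_r\ge2$ by Lemma~\ref{lem:gamma}.
\end{proof}

We start with the properties of the constant.

\begin{lemma}\label{lem:gamma}
We have $\gamma_1=1$ and $\gamma_2=2$. For $r\ge3$, the infimum that defines $\gamma_r$ is attained at a point $\lambda>\max\{r-1,e\}$, and at this point
\begin{equation}\label{eq:gamma}
\frac{\lambda\ln\lambda}{\lambda-1}=\frac{\lambda+r-1}{r},
\qquad
\gamma_r=\frac{(\lambda+r-1)^2}{r\lambda}=\ln\lambda+1+\frac{r-1}{\lambda}.
\end{equation}
In particular, $\gamma_r>2$ for $r\ge3$, and $\gamma_r/\ln r\to1$ as $r\to\infty$.
\end{lemma}

\begin{proof}
Let $G(\lambda)=(\lambda+r-1)\ln\lambda/(\lambda-1)$. Then $G'(\lambda)=D(\lambda)/(\lambda-1)^2$, where
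\[
D(\lambda)=\frac{(\lambda+r-1)(\lambda-1)}{\lambda}-r\ln\lambda,
\qquad D(1)=0,\qquad
D'(\lambda)=\frac{(\lambda-1)(\lambda-r+1)}{\lambda^2}.
\]
If $r\le2$, then $G$ is increasing, and its infimum is its limit $r$ at $\lambda=1$.

If $r\ge3$, then $D$ decreases on $(1,r-1)$ and afterwards increases to infinity. So $D$ has a unique root $\lambda>1$, this root exceeds $r-1$, and it minimizes $G$. It also exceeds $e$: this is clear for $r\ge4$, and for $r=3$ we have $D(e)=e-2-2/e<0$. The equation $D(\lambda)=0$ is the first identity in~\eqref{eq:gamma}, and substituting it into $G$ gives the others. Finally,
\[
\ln(r-1)<\gamma_r\le G(1+r\ln r)=\Bigl(1+\frac1{\ln r}\Bigr)\ln(1+r\ln r).\qedhere
\]
\end{proof}

For $r\ge3$, we keep the symbol $\lambda$ for this minimizer and put $\alpha=1/(\lambda+r-1)$. Then
\begin{equation}\label{eq:alpha}
\lambda\alpha=1-(r-1)\alpha,\qquad 1-r\alpha=(\lambda-1)\alpha=\frac{\ln\lambda}{\gamma_r}.
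\end{equation}

\subsection{The Lower Bound}

Fix a contribution vector $\psi$ with $k$ entries, and assume that $\rho=\rho_r(\psi)$ is finite; otherwise the lower bound is trivial. Define the nonincreasing step function $f(t)=\rho\,\psi_{\lceil t\rceil}$ on $(0,k]$.

\begin{lemma}\label{lem:window}
For every $m\in\{1,\ldots,k\}$ and every $\theta\in(0,1)$,
\[
\int_{\theta m/r}^{\theta m/r+(1-\theta)m}f(t)\,dt\ge1-\theta .
\]
\end{lemma}

\begin{proof}
Let $q$ be uniform on $m$ authors. Some list of $n\le r$ bylines gives each of them an average share of at least $1/(\rho m)$. Cut each interval $(j-1,j]$ into $n$ equal cells, one for each byline, and give each cell to the author in position $j$ of that byline. Each of the $m$ authors then owns a set of measure $1$ on which $f$ has integral at least $1/m$.

Number these authors in the order of their leftmost cells. Author $i$ owns nothing to the left of $(i-1)/n$. Write $\theta m=\nu+\beta$, where $\nu$ is an integer and $0\le\beta<1$. Let $S$ consist of all cells of authors $\nu+2,\ldots,m$, together with the rightmost fraction $1-\beta$ of each cell of author $\nu+1$.

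The set $S$ has measure $(1-\theta)m$. Since $f$ is constant on cells, its integral over $S$ is at least $1-\theta$. Also, $S$ lies to the right of $(\nu+\beta)/n\ge\theta m/r$. As $f$ is nonincreasing, its integral is at least as large over the interval of the same measure that starts at $\theta m/r$.
\end{proof}

\begin{lemma}\label{lem:lower}
For every $J\in\{1,\ldots,k\}$,
\[
\rho\sum_{j\le J}\psi_j\ge\frac{\ln J}{\gamma_r}
\qquad\text{and}\qquad
\rho\sum_{j>J}\psi_j\ge\frac{\ln(k/J)}{\gamma_r}-1 .
\]
\end{lemma}

\begin{proof}
\emph{Case $r\le2$.} Let $q$ be uniform on $r(j-1)+1\le k$ authors. In at most $r$ bylines, one of them never appears before position $j$. Hence $\rho\psi_j\ge1/(r(j-1)+1)$.

For $r=1$, the two sums are therefore at least $\ln J$ and $\ln\frac{k+1}{J+1}\ge\ln(k/J)-\ln2$.

For $r=2$, we have $\rho\psi_j\ge\frac1{2j-1}\ge\frac12\ln\frac{2j+1}{2j-1}$ for all $j\le\lceil k/2\rceil$. Summing over $j\le\lceil J/2\rceil$ gives at least $\frac12\ln J$. Summing over $J<j\le\lceil k/2\rceil$ gives at least $\frac12\ln\frac{k+1}{2J+1}\ge\frac12\ln(k/J)-\frac12\ln3$. The last bound also holds when the range is empty, since it is then nonpositive.

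\emph{Case $r\ge3$.} Apply Lemma~\ref{lem:window} with $\theta=r\alpha$. By~\eqref{eq:alpha}, for each $m\le k$ the integral of $f$ over the window $[\alpha m,\lambda\alpha m]\subseteq(0,m]$ is at least $(\ln\lambda)/\gamma_r$.

Take positive integers $m_0$ and $K\le k$, and let $m_{\ell+1}=\lceil\lambda m_\ell\rceil$. Let $L$ be the first index with $m_L>K$. The windows of $m_0,\ldots,m_{L-1}$ have disjoint interiors and lie between $\alpha m_0$ and $K$. With $\delta=1/(\lambda-1)$ we have $m_{\ell+1}+\delta\le\lambda(m_\ell+\delta)$, so $K<\lambda^L(m_0+\delta)$. The total integral of $f$ over these windows is thus at least
\begin{equation}\label{eq:tile}
\frac{L\ln\lambda}{\gamma_r}\ge\frac1{\gamma_r}\ln\frac{K}{m_0+\delta}.
\end{equation}

For the first inequality, take $m_0=1$ and $K=J$. The right side of~\eqref{eq:tile} falls short of $(\ln J)/\gamma_r$ by at most $\delta/\gamma_r=\alpha/\ln\lambda\le\alpha$. The unused interval $(0,\alpha)$ makes up the difference, because $f=\rho\psi_1\ge1$ there.

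For the second inequality, take $m_0=\lceil J/\alpha\rceil$ and $K=k$. The windows lie in $[J,k]$, and $m_0+\delta\le J/\alpha+2\le J(\lambda+r+1)$. By~\eqref{eq:gamma} and $\lambda>2$,
\[
\ln(\lambda+r+1)\le\ln\lambda+\frac{r+1}{\lambda}\le\gamma_r .
\]
So the right side of~\eqref{eq:tile} is at least $\ln(k/J)/\gamma_r-1$.
\end{proof}

\subsection{The Upper Bound}

We use the following theorem of Wang and Wang~\cite{WW}.

\begin{quote}
\emph{Let a distribution have a monotone density on its support $[a,b]$ and have mean $\mu$. If $a+\frac{b-a}{r}\le\mu\le b-\frac{b-a}{r}$, then there are random variables $X_1,\ldots,X_r$, each with this distribution, such that $X_1+\cdots+X_r=r\mu$ almost surely.}
\end{quote}

The next two lemmas are known. The first is the coupling behind~\cite{WPY,VW}, and the second is the rounding theorem of~\cite{Karp}. We include short proofs of the exact forms that we need.

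\begin{lemma}\label{lem:coupling}
For every $r\ge2$, there are random variables $U_1,\ldots,U_r$, each uniform on $(0,1)$, such that $\sum_{h=1}^r1/U_h\ge r\gamma_r$ almost surely.
\end{lemma}

\begin{proof}
For $r=2$, take $U_2=1-U_1$. For $r\ge3$, we mix two constructions.

With probability $r\alpha$, draw $V$ uniformly from $(0,\alpha)$. Set one uniformly chosen coordinate to $V$ and all the others to $1-(r-1)V$. The sum of reciprocals is
\[
\frac1V+\frac{r-1}{1-(r-1)V}.
\]
This is decreasing in $V$ for $V<1/(2r-2)$, and $\alpha<1/(2r-2)$ because $\lambda>r-1$. So it is at least its value at $V=\alpha$, which is $(\lambda+r-1)^2/\lambda=r\gamma_r$.

With the remaining probability $(\lambda-1)\alpha$, proceed as follows. If $U$ is uniform on $(\alpha,\lambda\alpha)$, then $X=\lambda\alpha/U$ has a decreasing density on $[1,\lambda]$. Its mean is $\lambda\ln\lambda/(\lambda-1)$, which equals $1+(\lambda-1)/r$ by~\eqref{eq:gamma}. The theorem above gives copies $X_1,\ldots,X_r$ of $X$ with sum $\lambda+r-1$. Put $U_h=\lambda\alpha/X_h$. The sum of reciprocals is $(\lambda+r-1)/(\lambda\alpha)=r\gamma_r$.

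Each $U_h$ falls in $(0,\alpha)$, $(\alpha,\lambda\alpha)$, and $(\lambda\alpha,1)$ with probabilities $\alpha$, $(\lambda-1)\alpha$, and $(r-1)\alpha$. These are the lengths of the intervals, and $U_h$ is conditionally uniform on each of them. So $U_h$ is uniform on $(0,1)$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $A$ be a real matrix such that, in each column, the positive entries sum to at most $1$ and the negative entries sum to at least $-1$. The coordinates of any real vector $\xi$ can be rounded up or down to give an integer vector $\hat\xi$ with $(A\hat\xi)_i<(A\xi)_i+1$ for every row $i$.
\end{lemma}

\begin{proof}
Subtracting integer parts, we may assume that all coordinates lie in $[0,1]$. We move the vector inside the unit cube, freezing a coordinate once it is an integer and keeping the values of the \emph{active} rows fixed. At first all rows are active.

Let $F$ be the current set of fractional coordinates, and suppose that it is nonempty. The value of row $i$ can still increase by at most
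\[
\Delta_i=\sum_{j\in F}\bigl(A_{ij}^+(1-\xi_j)+A_{ij}^-\xi_j\bigr),
\]
where $A^+$ and $A^-$ are the positive and negative parts of $A$. Deactivate every row with $\Delta_i<1$, since it will satisfy the conclusion whatever happens later.

The hypothesis gives $\sum_i\Delta_i\le|F|$, so at most $|F|$ rows remain active. If exactly $|F|$ remain, then in each column of $F$ the active positive entries sum to $1$ and the active negative entries sum to $-1$. In that case the active rows sum to zero on $F$. In either case the active rows have rank less than $|F|$ on $F$. Move along a nonzero vector in their kernel until another coordinate becomes an integer, and repeat.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $r\ge2$, and let $\phi$ be the staircase scheme. For every team size $m$,
\[
\rho_r(\phi^m)\le a_1+\cdots+a_m\le2+\frac{\ln m+4}{\gamma_r}.
\]
\end{lemma}

\begin{proof}
The weights $a_j$ are nonincreasing, since $\gamma_r\ge2$. Fix a probability vector $q$ on $m$ authors. For the first inequality, it suffices to find $r$ bylines in which the positions of each author $i$ have total weight at least $rq_i$.

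A \emph{request} is a list of at most $r$ block numbers, with repetitions allowed. An entry $\ell$ asks for one position in block $\ell$ on one paper. A request is \emph{sufficient} for author $i$ if the weights it asks for total at least $rq_i$. Block $\ell$ has room for $r(\ell+2)$ entries.

\medskip
\emph{Step 1: random sufficient requests.} An author with $q_i=0$ requests nothing. Call author $i$ \emph{heavy} if $q_i\ge1/r$. She requests block $0$ exactly $\lceil rq_i\rceil$ times. This is sufficient, and $\lceil rq_i\rceil\le\min\{r,2rq_i\}$.

Call author $i$ \emph{light} if $0<q_i<1/r$. She draws $U_1,\ldots,U_r$ as in Lemma~\ref{lem:coupling}.
\begin{itemize}
\item If some $U_h<q_i$, she requests block $0$ once and nothing else. This is sufficient, since $1>rq_i$.
\item Otherwise she requests the blocks $\ell_1,\ldots,\ell_r\ge1$ determined by $\tau_{\ell_h}\le U_h/q_i<\tau_{\ell_h+1}$. This is sufficient almost surely, since
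\[
\sum_{h=1}^r\frac1{\gamma_r\tau_{\ell_h}}\ge\frac{q_i}{\gamma_r}\sum_{h=1}^r\frac1{U_h}\ge rq_i .
\]
\end{itemize}
Only finitely many requests can arise, because $U_h/q_i<1/q_i$. The variable $U_h/q_i$ has density at most $q_i$, and $\tau_{\ell+1}-\tau_\ell=\ell+1$. Hence, for every $\ell\ge0$, the expected number of her entries in block $\ell$ is at most $rq_i(\ell+1)$.

\medskip
\emph{Step 2: rounding.} Form a matrix with one column for each pair consisting of a light author and a request that she makes with positive probability. Let $\xi$ be the vector of these probabilities. A column contains:
\begin{itemize}
\item in the row of block $0$, the number of entries of the request in that block;
\item in the row of each block $\ell\ge1$, the number of entries in that block, divided by $r$;
\item in the row of its author, the number $-1$, and in the rows of other authors, $0$.
\end{itemize}
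In every column the positive entries sum to $1$ and the negative entries sum to $-1$. Lemma~\ref{lem:round} therefore rounds $\xi$ to a selection of columns in which each row grows by less than $1$.

The row of a light author had value $-1$, so it remains negative. Thus at least one of her requests is selected, and we keep exactly one. The row of a block $\ell\ge1$ had value at most $\ell+1$, so this block receives fewer than $r(\ell+2)$ entries. Block $0$ receives fewer than
\[
\Bigl(r\sum_{i\text{ light}}q_i+1\Bigr)+2r\sum_{i\text{ heavy}}q_i\le2r+1
\]
entries, and hence at most $2r$. Every author now has a sufficient request, and every block has room for its entries.

\medskip
\emph{Step 3: bylines.} Assign the entries to positions in their blocks, with at most $r$ entries per position. There are at most $rm$ entries in total. So if an entry is at a position beyond $m$, then one of the first $m$ positions has a vacancy. Move the entry there, which does not lower its weight, and repeat until all entries are in the first $m$ positions.

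The entries now form a bipartite multigraph between $m$ authors and $m$ positions, with all degrees at most $r$. Add edges to make it $r$-regular. By K\H{o}nig's theorem, it splits into $r$ perfect matchings. These are the required bylines.

\medskip
\emph{Step 4: total weight.} For $m\le2$, the total weight is at most $2$. Otherwise position $m$ lies in some block $L\ge1$. Then $m\ge\tau_{L+1}$, so $(L+1)^2\le2m$. We have
\[
\sum_{j\le m}a_j\le2+\frac1{\gamma_r}\sum_{\ell=1}^L\frac{\ell+2}{\tau_\ell}
=2+\frac1{\gamma_r}\sum_{\ell=1}^L\Bigl(\frac2\ell+\frac2{\ell(\ell+1)}\Bigr)
\le2+\frac{2H_L+2}{\gamma_r}.
\]
The sequence $H_L-\ln(L+1)$ increases to Euler's constant, which is less than $0.58$. Therefore $2H_L\le\ln(2m)+1.16\le\ln m+2$, which gives the second inequality.
\end{proof}

\end{document}
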